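# A Rank–Nullity Proof of the Uniqueness Criterion for Noiseless Lambertian Inverse Rendering

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the noiseless subspace model of inverse rendering, an image matrix is the product of a diagonal albedo matrix, a known tall matrix S, and a lighting matrix. Nguyen and Do proved that, when the true albedos are nonzero and the true lighting matrix has full row rank, the factorization is unique up to scale exactly when S has nonseparable full rank. We give a short, self-contained proof of this theorem under the same assumptions. Sufficiency follows from a two-sided bound on the rank of the difference of two lighting matrices, which identifies both factors at once. Necessity follows from one homogeneous linear system with more unknowns than equations. Neither direction uses anything deeper than the rank–nullity theorem.**

***Index Terms*— Inverse rendering, Lambertian surfaces, matrix factorization, nonseparable full rank, blind gain calibration, rank–nullity theorem.**

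## I. Introduction

INVERSE rendering seeks to separate the texture of an object from the light that falls on it. For a convex Lambertian object under distant sources, the shading is close to a linear combination of a few spherical harmonics [2], [3]. If the geometry is known and all errors are neglected, the task is to factor an image matrix as $\boldsymbol{Y}=\boldsymbol{\Phi S X}$, where $\boldsymbol{S}$ is given, $\boldsymbol{\Phi}$ is a diagonal matrix of albedos, and $\boldsymbol{X}$ holds the lighting coefficients.

Nguyen and Do [1, Th. 1] determined when this factorization is unique up to scale. Provided that the true albedos are nonzero and the true lighting matrix has full row rank, uniqueness is equivalent to a property of $\boldsymbol{S}$ that they named *nonseparable full rank* (NSFR).

Our contribution is a simpler proof of both directions of their theorem. The usual approach studies the *ratio* of two *albedo* matrices. We look at the *difference* of the two *lighting* matrices. The pixels where the albedos agree bound its rank from above, and the pixels where they disagree bound its rank from below. Under NSFR, the two bounds are compatible only if the factorizations coincide. When NSFR fails, counting equations produces a second factorization.

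Sec. II describes the earlier proofs, and Sec. III lists the facts about rank that we use. Sec. IV sets up the factorization. Sec. V presents the theorem and compares the arguments, and Sec. VI concludes. The counting argument is in the Appendix.

## II. Related Work

The theorem appeared in [4] and [1]. The sufficiency proof in [1] first shows that a competing albedo matrix is invertible. It then cancels the true lighting matrix with a pseudo-inverse to reach

$$\boldsymbol{\Psi S}=\boldsymbol{S\Gamma}, \tag{1}$$

where $\boldsymbol{\Psi}$ is the diagonal matrix of albedo ratios and $\boldsymbol{\Gamma}$ is square. Two lemmas on the augmented matrix $[\boldsymbol{S}\,|\,\boldsymbol{\Psi S}]$, an intersection of row spaces, and a comparison of basis expansions show that $\boldsymbol{\Psi}$ is scalar. Necessity takes three constructions. We retain three ideas from [1]: the inequality form of NSFR, the split of the pixels into one level set of the albedo ratio and its complement, and the rescaling of one side of a split to obtain a second solution.

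Li, Lee, and Bresler [5, Th. 3.3] reproved sufficiency within a general theory of bilinear inverse problems, in which one factor is identified first and the other afterwards. They also gave a lower bound on the number of images that matches a count of degrees of freedom, and they showed in [6] that it is attained for generic data. The proof in [6, Sec. 3.1] subtracts two factorizations row by row, with a separate multiplier for each row. We use one multiplier for all rows and need no genericity.

The algebra behind (1) is known in other fields. The splitting condition in NSFR says that the matroid of the rows of $\boldsymbol{S}$ is connected [7, Ch. 4]. In coding theory, the diagonal matrices that preserve a subspace form an algebra spanned by disjoint projectors, and these projectors decompose the subspace [8], [9, Lemmas 2.7 and 2.10].

The shortest earlier route that we know is a folklore *eigenvector argument*. By (1), the rows of $\boldsymbol{S}$ are left eigenvectors of $\boldsymbol{\Gamma}$. Eigenspaces of distinct eigenvalues form a direct sum, so a nonscalar $\boldsymbol{\Psi}$ separates the rows. Our proof is related to this argument, but it needs neither the reduction to (1) nor the theorem on eigenspaces.

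## III. Preliminaries

Let $N>M\geq 1$, $\boldsymbol{S}\in\mathbb{R}^{N\times M}$, and $\mathcal{N}=\{1,\ldots,N\}$. For $\mathcal{I}\subset\mathcal{N}$, the matrix $\boldsymbol{S}_{\mathcal{I}}$ consists of the rows indexed by $\mathcal{I}$, and $\mathcal{I}^c=\mathcal{N}\setminus\mathcal{I}$. We write

$$r(\mathcal{I})\triangleq\operatorname{rank}(\boldsymbol{S}_{\mathcal{I}}),\qquad r(\emptyset)=0,$$

and call $\mathcal{I}$ *nontrivial* if both $\mathcal{I}$ and $\mathcal{I}^c$ are nonempty.

Recall that $\operatorname{rank}(\boldsymbol{AB})\leq\operatorname{rank}(\boldsymbol{B})$, and that $\operatorname{rank}(\boldsymbol{AB})=\operatorname{rank}(\boldsymbol{A})$ when $\boldsymbol{B}$ has full row rank. The *rank–nullity theorem* states that the null space of a matrix $\boldsymbol{A}$ with $n$ columns has dimension $n-\operatorname{rank}(\boldsymbol{A})$.

## IV. Problem Statement

The data are $J$ images of $N$ pixels each, forming the columns of $\boldsymbol{Y}=\boldsymbol{\Phi}_0\boldsymbol{S}\boldsymbol{X}_0$. As in [1], the true albedo matrix $\boldsymbol{\Phi}_0\in\mathbb{R}^{N\times N}$ is diagonal with nonzero diagonal entries, and the true lighting matrix $\boldsymbol{X}_0\in\mathbb{R}^{M\times J}$ has full row rank.

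A *solution* is any pair consisting of a diagonal $\boldsymbol{\Phi}\in\mathbb{R}^{N\times N}$ and a matrix $\boldsymbol{X}\in\mathbb{R}^{M\times J}$ such that

$$\boldsymbol{\Phi S X}=\boldsymbol{\Phi}_0\boldsymbol{S}\boldsymbol{X}_0. \tag{2}$$

No rank or sign condition is imposed on $\boldsymbol{\Phi}$ or $\boldsymbol{X}$. The *rescalings* $(\alpha\boldsymbol{\Phi},\alpha^{-1}\boldsymbol{X})$, $\alpha\neq0$, of a solution are again solutions, so uniqueness can hold only up to rescaling.

## V. Noiseless Case: Uniqueness

### A. The Criterion and Its Proof

*Definition 1 ([1]): The matrix $\boldsymbol{S}$ has* NSFR *if its rank is $M$, none of its rows is zero, and $r(\mathcal{I})+r(\mathcal{I}^c)\neq M$ for every nontrivial $\mathcal{I}$.*

The three requirements amount to one inequality. This is [1, Prop. 1], which we prove here for completeness.

*Proposition 1: NSFR is equivalent to*

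$$r(\mathcal{I})+r(\mathcal{I}^c)>M\quad\text{for every nontrivial }\mathcal{I}. \tag{3}$$

*Proof:* The sum is at least $\operatorname{rank}(\boldsymbol{S})$, so (3) restates the definition when $\boldsymbol{S}$ has rank $M$ and no zero row. Any other $\boldsymbol{S}$ violates (3) at some $\mathcal{I}=\{i\}$: the sum is at most $0+M$ if row $i$ is zero, and at most $1+(M-1)$ if $\operatorname{rank}(\boldsymbol{S})<M$. □

*Theorem 1 (Nguyen and Do [1]): Let $N>M$, let $\boldsymbol{\Phi}_0$ be diagonal and invertible, and let $\boldsymbol{X}_0$ have full row rank. Every solution of* (2) *is a rescaling of $(\boldsymbol{\Phi}_0,\boldsymbol{X}_0)$ if and only if $\boldsymbol{S}$ has NSFR.*

*Proof:* Necessity is proved in the Appendix. For sufficiency, let $\boldsymbol{S}$ have NSFR and let $(\boldsymbol{\Phi},\boldsymbol{X})$ be a solution. Since $\boldsymbol{Y}$ has rank $M$, we have $\boldsymbol{\Phi}\neq\boldsymbol{0}$. We may therefore rescale the solution so that

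$$\mathcal{I}=\{i:\boldsymbol{\Phi}_{ii}=(\boldsymbol{\Phi}_0)_{ii}\}$$

is nonempty. Subtracting $\boldsymbol{\Phi S}\boldsymbol{X}_0$ from both sides of (2) gives

$$\boldsymbol{\Phi S}(\boldsymbol{X}-\boldsymbol{X}_0)=(\boldsymbol{\Phi}_0-\boldsymbol{\Phi})\boldsymbol{S}\boldsymbol{X}_0. \tag{4}$$

The right side has rank $r(\mathcal{I}^c)$, because the diagonal of $\boldsymbol{\Phi}_0-\boldsymbol{\Phi}$ is nonzero exactly on $\mathcal{I}^c$ and $\boldsymbol{X}_0$ has full row rank. The rows of (4) in $\mathcal{I}$, where $\boldsymbol{\Phi}_{ii}\neq0$, say that $\boldsymbol{S}_{\mathcal{I}}(\boldsymbol{X}-\boldsymbol{X}_0)=\boldsymbol{0}$. These two facts give, respectively, the lower and upper bounds in

$$r(\mathcal{I}^c)\;\leq\;\operatorname{rank}(\boldsymbol{X}-\boldsymbol{X}_0)\;\leq\;M-r(\mathcal{I}). \tag{5}$$

By (3), this forces $\mathcal{I}=\mathcal{N}$, that is, $\boldsymbol{\Phi}=\boldsymbol{\Phi}_0$. The upper bound is then zero, so $\boldsymbol{X}=\boldsymbol{X}_0$. □

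### B. Comparison With Earlier Proofs

Table I lists the steps in the proof of [1], in that proof with the eigenvector argument substituted for its core, and in ours.

TABLE I. STEPS IN THREE PROOFS OF THEOREM 1

| Step | Proof in [1] | Eigenvector argument | This paper |
|---|---|---|---|
| Show that $\boldsymbol{\Phi}$ is invertible | yes | yes | no |
| Right-invert $\boldsymbol{X}_0$ to reach (1) | yes | yes | no |
| Tool that separates the rows | augmented matrix, two lemmas, basis expansions | independence of eigenspaces | rank–nullity |
| Identification of $\boldsymbol{X}$ | back-substitution | back-substitution | contained in (5) |
| Constructions for necessity | three | three | one |

In the notation of (1), we have $\boldsymbol{X}-\boldsymbol{X}_0=(\boldsymbol{\Gamma}-\boldsymbol{I})\boldsymbol{X}_0$. Thus (5) obtains directly from (2) the one consequence of the eigenspace decomposition that the theorem requires. For necessity, a single construction suffices because it uses only the failure of (3), which already covers zero rows and rank deficiency.

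## VI. Concluding Remarks

Each direction of the uniqueness theorem of Nguyen and Do comes down to one application of the rank–nullity theorem. The proof uses no inner product and applies unchanged to complex matrices, the setting of [5], [6].

The construction in the Appendix does not use the rank of $\boldsymbol{X}_0$, and its perturbation can be made arbitrarily small. Hence, without NSFR, there are inequivalent solutions arbitrarily close to the true one. If the true albedos are positive, requiring positive albedos therefore does not restore uniqueness.

## Appendix: Proof of Necessity in Theorem 1

If NSFR fails, Proposition 1 gives a nontrivial $\mathcal{I}$ with $r(\mathcal{I})+r(\mathcal{I}^c)\leq M$. Consider the homogeneous linear system

$$\boldsymbol{S}_{\mathcal{I}}\boldsymbol{E}=\boldsymbol{0},\qquad \boldsymbol{S}_{\mathcal{I}^c}(\boldsymbol{E}-t\boldsymbol{X}_0)=\boldsymbol{0} \tag{6}$$

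in the $MJ+1$ unknowns $(\boldsymbol{E},t)\in\mathbb{R}^{M\times J}\times\mathbb{R}$. Keeping only a basis of the rows of each of $\boldsymbol{S}_{\mathcal{I}}$ and $\boldsymbol{S}_{\mathcal{I}^c}$ leaves an equivalent system of $(r(\mathcal{I})+r(\mathcal{I}^c))J\leq MJ$ equations. So (6) holds for some $(\boldsymbol{E},t)\neq(\boldsymbol{0},0)$, which we scale to have $|t|<1$.

Put $\boldsymbol{X}=\boldsymbol{X}_0+\boldsymbol{E}$. By (6), $\boldsymbol{SX}$ is $\boldsymbol{S}\boldsymbol{X}_0$ with the rows in $\mathcal{I}^c$ multiplied by $1+t$. Dividing the diagonal entries of $\boldsymbol{\Phi}_0$ in $\mathcal{I}^c$ by $1+t$ therefore gives a solution $(\boldsymbol{\Phi},\boldsymbol{X})$ of (2). It differs from $(\boldsymbol{\Phi}_0,\boldsymbol{X}_0)$ because $(\boldsymbol{E},t)\neq(\boldsymbol{0},0)$. It is not a rescaling with $\alpha\neq1$ either, because the albedos in $\mathcal{I}$ are unchanged. □
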